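# How Much Can Additional Pre-treatment Periods Help? Minimax Bounds under Copula Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula stability identifies counterfactual distributions in difference-in-difference settings while leaving each period's marginal distribution unrestricted. We determine the statistical cost of this freedom. Suppose that $T$ independent pre-treatment samples of size $n$ share a horizontal copula, and that the probability of treatment given the outcome rank stays within $\delta$ of its mean. If $T\to\infty$ and $\log T=o(n)$, the minimax absolute error for the copula, at a rank $u$ identified in every period, is asymptotic to
$$\frac{\pi\delta}{2}\sqrt{\frac{u(1-u)}{n\log T}}.$$
The gain from $T$ periods is thus of order $\sqrt{\log T}$, rather than $\sqrt T$. The lower bound needs only additive time effects. For social welfare treatment effects, the minimax error has order $(nT)^{-1/2}+(n\log T)^{-(1+\alpha)/2}$ whenever $2\le T\le e^n$. Here pre-treatment outcomes are continuous, post-treatment outcomes are bounded, and selection has Hölder smoothness $\alpha\in[0,1]$. The same rate applies to $T$ separate markets, each observed before and after a policy.

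## 1. Introduction

Policies such as the minimum wage are often evaluated with many moderately sized samples. A survey may supply a cross-section for every month before the policy, or a researcher may compare treated and untreated workers within each of many local markets. In a linear difference-in-differences (DiD) design, such samples are easy to combine. The time effects difference out, and averaging $T$ comparisons reduces the sampling error by a factor of $\sqrt T$.

Ghanem, Kédagni and Mourifié (2023), henceforth GKM, replace parallel trends with stability of the copula between the untreated outcome and group membership. They bound the counterfactual distribution and a class of social welfare effects without restricting how the marginal distribution evolves. They also show that further pre-treatment periods can tighten these bounds. Their theorems treat each period's distribution as known. In a sample, however, every new period brings a new unknown marginal, and it is not clear how much an efficient use of the additional data could achieve.

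This paper answers that question with matching upper and lower bounds. Our first result is the exact asymptotic minimax error for the horizontal copula under an overlap condition, when $T\to\infty$ and $\log T=o(n)$. The error is proportional to $(n\log T)^{-1/2}$, so halving it requires raising the number of periods to the fourth power. The least favorable populations have continuous outcomes and satisfy both copula stability and parallel trends. Their GKM bounds have zero width.

Our second result gives the minimax rate for GKM's welfare parameters, for continuous pre-treatment outcomes, bounded post-treatment outcomes and $2\le T\le e^n$. The lower bound holds even if all samples share one copula and the observable post-treatment distributions are known. The upper bound holds even if each market has its own copula and every distribution must be estimated. Together they show when pooling delivers the full factor $\sqrt T$. With Lipschitz selection, it does so if and only if $T=O(n\log^2 n)$.

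Section 2 presents the framework and the result on the copula. Section 3 treats social welfare. Proofs are in the appendix.

### Related Literature

Athey and Imbens (2006) develop inference for changes-in-changes with a fixed number of groups and periods. Hounyo (2026) proves that the multi-period GKM bounds are sharp for discrete outcomes. That paper also derives lower bounds for inference near ties between control probabilities, with a fixed set of dates. Our obstruction requires neither ties nor mass points. It is an incidental parameter problem in the sense of Neyman and Scott (1948).

The closest rate result concerns binomial mixtures. Building on Tian, Kong and Valiant (2017), Vinayak et al. (2019) estimate a mixing distribution from $T$ binomial counts with $n$ trials each. They obtain the optimal order $(n\log T)^{-1/2}$ in Wasserstein distance when $\log T\lesssim n\lesssim T^{2/9-\epsilon}$. The number of controls below one treated observation is such a count. Our researcher, however, sees every outcome and every label, so their lower bound does not apply. We prove a lower bound for the full data, find its exact constant, and allow $T$ to grow arbitrarily slowly.

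Several proof ideas have precedents. Estimating a smooth approximation to a functional without bias follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter also obtain a minimax constant from an extremal approximation problem. Poisson sampling is a standard device in this literature (Wu and Yang, 2016). Hiding the parity of an oscillating pattern is related to the construction of Rivkin, Valiant and Valiant (2025) for trace reconstruction.

## 2. Analytical Framework and Main Estimation Result

Let $D\in\{0,1\}$ denote group membership, with $p=\mathbb P(D=1)\in(0,1)$ and $q=1-p$. The potential outcome in period $t$ under treatment status $d$ is $Y_{td}$. There are $T$ pre-treatment periods, $t=1-T,\dots,0$, in which $Y_t=Y_{t0}$. In period 1, $Y_1=DY_{11}+(1-D)Y_{10}$. Write $F_t$ for the cdf of $Y_{t0}$. The standard normal cdf and density are $\Phi$ and $\phi$.

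### 2.1. Assumptions

Fix $0<\delta<\min\{p,q\}$.

**Assumption 1** (Copula stability with overlap). *There is a function $\rho$ on $[0,1]$, with $\int_0^1\rho=p$ and $|\rho-p|\le\delta$, such that for all $t$ and $y$,*
$$\mathbb P(Y_{t0}\le y,D=0)=C(F_t(y)),\qquad C(u)\equiv\int_0^u(1-\rho(w))\,dw.$$

The function $C$ is GKM's horizontal copula. For continuous outcomes, $\rho(w)$ is the probability of treatment at rank $w$. Assumption 1 implies GKM's stability, monotonicity and support conditions.

**Assumption 2** (Sampling). *In each pre-treatment period we observe $n$ independent draws of $(Y_t,D)$. The samples are independent across periods, and $p$ is known.*

Under Assumption 1, the counterfactual distribution is
$$F_{Y_{10}|D=1}(y)=\Gamma(F_{Y_1|D=0}(y)),\qquad \Gamma(v)\equiv\frac{C^{-1}(qv)-qv}{p}.$$
The rank mapping $\Gamma$ has a density $\gamma$, which is related to $\rho$ by
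$$\rho(u)=\frac{p\gamma(v)}{q+p\gamma(v)}\quad\text{at }u=qv+p\Gamma(v).\tag{1}$$
The role of the pre-treatment data is therefore to reveal $C$. The next example shows why additional periods may do little to reveal it.

**Example 1** (Additive time effects). Let $Y_{t0}\sim N(\mu_t,1)$ and
$$\mathbb P(D=1\mid Y_{t0}=y)=p+\delta\operatorname{sign}\sin(\lambda y).$$
If every $\mu_t$ is an even multiple of $\pi/\lambda$, Assumption 1 holds with $\rho(w)=p+\delta\operatorname{sign}\sin(\lambda\Phi^{-1}(w))$. If every $\mu_t$ is an odd multiple, it holds with the sign of $\delta$ reversed. At the median, the two copulas differ by an amount of order $1/\lambda$.

The distribution of $D$ given the outcome is the same in both cases. To tell them apart, one must learn the parity of the time effects from sample means with standard error $n^{-1/2}$. Heuristically, this takes about $\exp(\lambda^2/n)$ periods.

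### 2.2. Main Result

Fix $u\in(0,1)$. Let $\mathcal P_u$ be the set of populations that satisfy Assumption 1 and have $u\in\operatorname{Ran}F_t$ in every pre-treatment period. This set allows continuous, discrete and mixed outcomes. In each of its populations, any single pre-treatment period identifies $C(u)$. Define
$$r_{n,T}=\frac{\pi\delta}{2}\sqrt{\frac{u(1-u)}{n\log T}}.$$

**Theorem 1.** *Suppose Assumption 2 holds, $T\to\infty$ and $\log T=o(n)$. Then*
$$\inf_{\widehat C}\sup_{\mathcal P_u}\mathbb E|\widehat C-C(u)|=(1+o(1))\,r_{n,T}.$$
*More precisely, the following hold for every $\eta\in(0,1)$.*

*(a) There is an estimator whose absolute bias is at most $(1+\eta+o(1))r_{n,T}$ and whose standard deviation is $o(r_{n,T})$, uniformly over $\mathcal P_u$.*

*(b) There is a smooth positive density $g$ with the following property. Over the populations in $\mathcal P_u$ whose pre-treatment densities have the form $g(\cdot-\mu_t)$, every estimator satisfies*
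$$\sup\mathbb E|\widehat C-C(u)|\ge(1-\eta-o(1))r_{n,T},$$
$$\sup\mathbb P\{|\widehat C-C(u)|\ge(1-\eta)r_{n,T}\}\ge\tfrac12-o(1).$$

The constant has a simple interpretation. An observation near rank $u$ can be placed in its period's distribution with variance $u(1-u)/n$. With $T$ periods, this noise can be undone up to frequency $\lambda=\sqrt{n\log T/(u(1-u))}$. The best $L^1$ approximation to a step function at that bandwidth has error $\pi/(2\lambda)$, and overlap supplies the factor $\delta$. Part (b) shows that no other use of the data does better.

The theorem also settles the length of fixed-width confidence intervals. A half-width of $cr_{n,T}$ permits uniform coverage tending to one if $c>1$. If $c<1$, worst-case coverage is asymptotically at most one half.

**Remark 1** (Two benchmarks). If the marginals were known, the sample mean of $1\{F_t(Y_t)\le u,D=0\}$ would have error at most $(nT)^{-1/2}$.

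A feasible alternative is to average the empirical copulas. Each of these counts the controls among the lowest $k=\lfloor nu\rfloor$ observations and divides by $n$. For continuous outcomes, its expectation is $\mathbb E\,C(B)$, where $B\sim\operatorname{Beta}(k,n-k)$. If $\rho$ jumps from $p-\delta$ to $p+\delta$ at $u$, its absolute bias is asymptotic to $\delta\sqrt{2u(1-u)/(\pi n)}$, whatever $T$ is. Theorem 1 shows that simple averaging can be improved by a factor of order $\sqrt{\log T}$, and by no more.

## 3. Policy-relevant Parameters: Minimax Rates for Social Welfare

GKM's social welfare treatment effect on the treated is
$$SWTT_\omega=SW_\omega(F_{Y_{11}|D=1})-SW_\omega(F_{Y_{10}|D=1}),\qquad SW_\omega(F)=\int_0^1\omega(\tau)F^{-1}(\tau)\,d\tau.$$
We take $\omega$ to be bounded, nonnegative, and bounded away from zero on some interval. This covers their utilitarian, Gini, lower-tail and interquantile weights.

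In this section, pre-treatment outcomes are continuous. Post-treatment potential outcomes lie in $[0,1]$ and may have mass points. Thus
$$SW_\omega(F)=\int_0^1\Lambda(F(y))\,dy,\qquad \Lambda(x)=\int_x^1\omega(\tau)\,d\tau.\tag{2}$$

**Assumption 3** (Smoothness of selection). *For given $\alpha\in[0,1]$ and $L>0$, we have $|\rho(w)-\rho(w')|\le L|w-w'|^\alpha$ if $\alpha>0$. Nothing is imposed if $\alpha=0$.*

### 3.1. Many periods and many markets

We compare two designs.

**Design A (many periods).** Assumptions 1–3 hold. The researcher is also given $F_{Y_1|D=0}$ and $F_{Y_1|D=1}$ exactly.

**Design B (many markets).** There are $T$ markets with the same known treated share $p$. Each has one pre-treatment and one post-treatment period, and satisfies Assumptions 1 and 3 with its own copula and marginals. An independent random sample of size $n$ is drawn in each market and period. The target is $SWTT_\omega$ for the combined treated population, whose cdfs are the averages of the $T$ market cdfs.

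Let $\mathcal R_A$ and $\mathcal R_B$ be the minimax expected absolute errors for $SWTT_\omega$ in the two designs.

**Theorem 2.** *Under the conditions of this section, there are constants $0<c_1<c_2<\infty$, depending only on $(p,\delta,\alpha,L,\omega)$, such that for all $n\ge2$ and $2\le T\le e^n$,*
$$c_1\,\varrho_{n,T}\le\mathcal R_A\le\mathcal R_B\le c_2\,\varrho_{n,T},\qquad \varrho_{n,T}=(nT)^{-1/2}+(n\log T)^{-(1+\alpha)/2}.$$
*The lower bound holds even if the controls' pre-treatment outcomes are $N(\mu_t,1)$ and their post-treatment density lies between $1/3$ and $3$.*

Comparing the two terms gives the threshold for pooling.

**Corollary 1.** *In either design, let $n\to\infty$ with $2\le T\le e^n$. For $0<\alpha\le1$, the minimax error is $O((nT)^{-1/2})$ if and only if $T=O(n^\alpha(\log n)^{1+\alpha})$. For $\alpha=0$, it is $O((nT)^{-1/2})$ if and only if $T$ is bounded.*

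Under market-level parallel trends in cdfs, averaging attains the order $(nT)^{-1/2}$ for every $n$ and $T$. The second term in Theorem 2 is therefore the cost of using copula stability in its place.

**Remark 2** (Merging markets is not a remedy). Example 4 of GKM states that copula stability survives firm-specific raises $Y_{10}=(1+R_f)Y_{00}$ when $R_f$ is independent of $(Y_{00},D)$. This is true conditional on $R_f$, but it can fail in the merged population.

Let $\log Y_{00}\mid D=d\sim N(d,1)$, and let $\log(1+R_f)$ equal $1$ or $1+M$ with equal probability. The probability that a treated outcome exceeds an independent control outcome is $\int v\,d\Gamma(v)$, so copula stability requires it to be constant over time. It equals $\Phi(1/\sqrt2)$ in period 0. In period 1, it tends to $\frac12\Phi(1/\sqrt2)+\frac14$ as $M\to\infty$, which is smaller.

## 4. Conclusion

Under copula stability and overlap, additional pre-treatment periods reduce the worst-case error for the copula only logarithmically. We have found the exact constant when $T\to\infty$ and $\log T=o(n)$. Under the conditions of Section 3, we have also found the rate for welfare effects and the number of periods or markets beyond which pooling loses its usual benefit. Exact constants for the welfare effects, smoothness above $\alpha=1$, and panel sampling are not covered.

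## Appendix A. Proofs of the Main Results

The notation $\lesssim$ hides constants that do not depend on $n$, $T$, the population or any summation index. Our estimators use auxiliary randomization. Averaging it out preserves their bias and cannot increase their variance or expected absolute error.

### A.1. Auxiliary results

Let $\Xi$ be a Poisson process on $[0,1]$ with intensity $\nu$. For bounded real functions $\chi,\tilde\chi$ and complex $z,\tilde z$, its generating functional gives
$$\mathbb E\prod_{s\in\Xi}\Big(1+\frac{z\chi(s)}\nu\Big)\Big(1+\frac{\tilde z\tilde\chi(s)}\nu\Big)=\exp\Big(z\!\int\!\chi+\tilde z\!\int\!\tilde\chi+\frac{z\tilde z}\nu\!\int\!\chi\tilde\chi\Big).\tag{A.1}$$
For an entire function $f$ that is real on $\mathbb R$, define
$$f[\chi]=\Big[\prod_{s\in\Xi}\Big(1+\frac{\chi(s)}\nu\,\partial\Big)f\Big](0),$$
where $\partial$ denotes differentiation.

**Lemma A.1.** *Let $x=\int\chi$ and $c=\int\chi^2$. If the series below converges, then*
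$$\mathbb Ef[\chi]=f(x),\qquad \operatorname{Var}f[\chi]=\sum_{j\ge1}\frac{c^jf^{(j)}(x)^2}{j!\,\nu^j}.$$

*Proof.* Let $P_j$ be the coefficient of $z^j$ in $e^{-zx}\prod_{s\in\Xi}(1+z\chi(s)/\nu)$. Then $P_0=1$, and (A.1) gives $\mathbb EP_jP_l=1\{j=l\}c^j/(j!\nu^j)$. Expanding $f$ around $x$ shows that $f[\chi]=\sum_jf^{(j)}(x)P_j$ pointwise. By orthogonality, this series also converges in $L^2$. ∎

**Lemma A.2.** *For every $\epsilon>0$ there is a real Schwartz function $h$ with Fourier transform supported in $[-1,1]$ and $\int h=1$, such that*
$$\int_{\mathbb R}\Big|\int_x^\infty h-1\{x\le0\}\Big|\,dx\le\frac\pi2+\epsilon.$$
*In particular, $h$ is entire and $|h(z)|\lesssim e^{|\operatorname{Im}z|}$.*

*Proof.* For every $b>0$, there is a real entire function of exponential type $b$ at $L^1$ distance $\pi/b$ from the sign function (Vaaler, 1985). Hence there is one, $K_*$, at distance $\pi/(2b)$ from $1\{x\le0\}$. Take $b<1$ close to one.

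Let $K_0(x)=\int_x^\infty h_0$, where $h_0$ is a real Schwartz function with spectrum in $[-b,b]$ and integral one. The difference $K_*-K_0$ is integrable, and by the Paley–Wiener theorem its spectrum lies in $[-b,b]$.

Choose a real Schwartz function $B$ with spectrum in $[-1,1]$ and $B(0)=1$. For $0<a<1-b$, put
$$K(x)=K_0(x)+(K_*(x)-K_0(x))B(ax).$$
Then $h=-K'$ is a Schwartz function with spectrum in $[-1,1]$ and integral one. By dominated convergence, $\|K-K_*\|_1\to0$ as $a\to0$. ∎

We will define statistics as if a Poisson number of observations were available, and set them to zero on the event $E$ that this number exceeds the supply. For any square-integrable $X$,
$$|\mathbb E(X1_{E^c})-\mathbb EX|\le\sqrt{\mathbb EX^2\,\mathbb P(E)},\qquad \operatorname{Var}(X1_{E^c})\le\operatorname{Var}X+(\mathbb EX)^2\mathbb P(E).\tag{A.2}$$

### A.2. Proof of Theorem 1(a)

**Step 1: Ranks.** Break ties at random by setting $U=F_t(Y_t-)+\xi\{F_t(Y_t)-F_t(Y_t-)\}$, where $\xi$ is an independent uniform variable. Then $U$ is uniform, and the ordering of the $U$'s within a sample is observed.

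The function $\rho_t(w)=\mathbb P(D=1\mid U=w)$ is obtained by averaging $\rho$ over each jump interval of $F_t$. Hence $|\rho_t-p|\le\delta$. Since $u\in\operatorname{Ran}F_t$,
$$C(u)=qu-\int_0^u(\rho_t(w)-p)\,dw.\tag{A.3}$$

**Step 2: The statistic and its bias.** Fix $\epsilon\in(0,1/4)$ and set
$$\sigma^2=u(1-u),\qquad \nu=(1-2\epsilon)n,\qquad \lambda^2=\frac{(1-2\epsilon)^3\,n\log T}{\sigma^2}.$$
With $h$ from Lemma A.2, let $h_T(x)$ be $h(x)\exp(-\epsilon\nu x^2/\lambda^2)$, normalized to integrate to one. Put $f(x)=\int_{\lambda x}^\infty h_T$.

Because $\nu/\lambda^2\to0$, we have $\int(1+|x|)|h_T-h|\to0$. The $L^1$ distance between the tail integrals of $h_T$ and $h$ is at most $\int|x||h_T-h|$. Thus $f$ is uniformly bounded on $\mathbb R$, and
$$\int_{\mathbb R}|f(x)-1\{x\le0\}|\,dx\le\frac{\pi/2+\epsilon+o(1)}\lambda,\tag{A.4}$$
$$|f'(x+iy)|\lesssim\lambda\exp\{\lambda|y|+\epsilon\nu(y^2-x^2)\}.\tag{A.5}$$

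In period $t$, set aside $n_1=\lceil\epsilon n\rceil$ observations. From the others take a Poisson$(\nu)$ number, whose ranks form $\Xi$. Let $\chi_w(s)=1\{s\le w\}-u$ and
$$X_t=\frac1{n_1}\sum_{i=1}^{n_1}(D_i-p)\,f[\chi_{U_i}].$$
This statistic uses only labels and comparisons between observations. Since $\int\chi_w=w-u$, Lemma A.1 gives
$$\mathbb EX_t=\int_0^1f(w-u)(\rho_t(w)-p)\,dw;$$
Step 3 verifies the convergence that the lemma requires. By (A.3) and (A.4), $qu-X_t$ has absolute bias at most $\delta(\pi/2+\epsilon+o(1))/\lambda$.

**Step 3: Variance.** Write $x=w-u$ and $V(w)=\operatorname{Var}f[\chi_w]$. We have
$$c\equiv\int\chi_w^2=\sigma^2+(1-2u)x\le\min\{1,\sigma^2+|x|\}.$$
Let $\zeta,\zeta'$ be independent $N(0,c/(2\nu))$ variables. The powers of $\zeta+i\zeta'$ are orthogonal, with squared norms $j!(c/\nu)^j$. Therefore
$$V(w)\le\frac c\nu\sum_{j\ge0}\frac{c^jf^{(j+1)}(x)^2}{j!\,\nu^j}=\frac c\nu\,\mathbb E|f'(x+\zeta+i\zeta')|^2.$$
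Gaussian integration gives
$$\mathbb Ee^{2\lambda|\zeta'|+2\epsilon\nu\zeta'^2}\lesssim\exp\Big\{\frac{\lambda^2c}{(1-2\epsilon)\nu}\Big\},\qquad \mathbb Ee^{-2\epsilon\nu(x+\zeta)^2}\le e^{-\epsilon\nu x^2}.$$
Combining these bounds with (A.5),
$$V(w)\lesssim\frac{\lambda^2}\nu\exp\Big\{(1-2\epsilon)\log T+\frac{2\lambda^2|x|}\nu-\epsilon\nu x^2\Big\}.$$
Now $2\lambda^2|x|/\nu\le\epsilon\nu x^2/2+2\lambda^4/(\epsilon\nu^3)$. Moreover, $\lambda^2/\nu=O(\log T)$, and $\lambda^4/\nu^3=o(\log T)$ because $\log T=o(n)$. So, eventually,
$$V(w)\le T^{1-\epsilon}e^{-\epsilon\nu(w-u)^2/2}\quad\text{for all }w\in[0,1].$$
Conditioning on $\Xi$ and applying Minkowski's inequality yields
$$\operatorname{Var}X_t\le\frac1{n_1}\int_0^1\{f(w-u)^2+V(w)\}\,dw+\Big(\int_0^1\sqrt{V(w)}\,dw\Big)^2\lesssim\frac{T^{1-\epsilon}}n.$$

**Step 4: Averaging.** The Poisson number exceeds $n-n_1$ with probability exponentially small in $n$. Set $X_t=0$ on that event. By (A.2) and $\log T=o(n)$, this changes the bias by $o(1/\lambda)$ and preserves the variance bound.

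The estimator $\widehat C=qu-T^{-1}\sum_tX_t$ then has standard deviation $O(n^{-1/2}T^{-\epsilon/2})=o(r_{n,T})$. Its absolute bias is at most
$$\frac{1+2\epsilon/\pi+o(1)}{(1-2\epsilon)^{3/2}}\,r_{n,T}.$$
Taking $\epsilon$ small proves (a). ∎

### A.3. Proof of Theorem 1(b)

**Step 1: The marginal density.** For $\beta>0$, consider
$$g_\beta(x)\propto\exp\{(1-u)x-\beta^{-1}\log(1+e^{\beta x})\}.$$
As $\beta\to\infty$, the exponent converges uniformly to $(1-u)x-\max\{x,0\}$. The limit is an asymmetric Laplace density. Its $u$-quantile is zero, and its value there is $u(1-u)$. The score of $g_\beta$ is $1-u-e^{\beta x}/(1+e^{\beta x})$, so its Fisher information tends to $u(1-u)$.

Fix a large $\beta$, and translate $g_\beta$ to obtain a density $g$ whose $u$-quantile is zero. Let $I$ be its Fisher information and $G_0$ its cdf. We can choose $\beta$ and $\epsilon>0$ so that
$$\frac{g(0)}{\sqrt{(1+\epsilon)I}}>(1-\eta)\sqrt{u(1-u)}.\tag{A.6}$$

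The function $\ell=\log g$ extends analytically to the strip $|\operatorname{Im}z|\le\tau_0=\pi/(2\beta)$, where its first three derivatives are bounded. Hence $|g(x+i\tau)|\lesssim g(x)$ on the strip, and uniformly in $x$,
$$|g(x+i\tau)|^2=g(x)^2\exp\{-\tau^2\ell''(x)+O(|\tau|^3)\}.$$
It follows that
$$J(\tau)\equiv\int\frac{|g(x+i\tau)|^2}{g(x)}\,dx=1+I\tau^2+O(|\tau|^3).\tag{A.7}$$

**Step 2: Two copulas.** Set
$$\lambda^2=(1+\epsilon)nI\log T,\qquad s(x)=\operatorname{sign}\sin(\lambda x),\qquad b=\int gs.$$
A contour shift bounds the Fourier transform of $g$ at $\xi$ by a constant times $e^{-\tau_0|\xi|}$. The Fourier series of $s$ then gives $|b|\lesssim e^{-\tau_0\lambda}$. Define
$$\rho_\pm(G_0(x))=p\pm\delta'(s(x)-b),\qquad \delta'=\frac{\delta}{1+|b|}.$$
Both functions meet the conditions in Assumption 1.

The mean-zero periodic primitive of $s$ equals $-\pi/(2\lambda)$ at zero. Integrating by parts twice gives $\int_{-\infty}^0gs=-\pi g(0)/(2\lambda)+O(\lambda^{-2})$. By (A.6), the corresponding copulas eventually satisfy
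$$|C_+(u)-C_-(u)|=(1+o(1))\frac{\pi\delta g(0)}\lambda>2(1-\eta)r_{n,T}.\tag{A.8}$$

**Step 3: Two priors on the time effects.** Under $C_+$, draw the $\mu_t$ independently from the even multiples of $\pi/\lambda$, with probabilities proportional to $\phi(\mu)$. Under $C_-$, use the odd multiples.

Since $s(x+\pi/\lambda)=-s(x)$, the probability of $D=1$ given $Y_t=y$ is $p+\delta'(s(y)\mp b)$, whatever the value of $\mu_t$. The labels therefore add at most $2nT|b|$ to the total variation distance between the two laws of the data. This tends to zero, because $\log(nT)=o(\lambda)$.

It remains to compare the outcomes. For one period's vector $y\in\mathbb R^n$, write
$$A_y(\mu)=\phi(\mu)\prod_{i=1}^ng(y_i-\mu),\qquad m(y)=\int A_y(\mu)\,d\mu.$$
The function $m$ is a probability density. By Poisson summation, the two outcome densities are proportional to
$$m_\pm(y)=\frac{2\pi}\lambda\sum_{j\text{ even/odd}}A_y(j\pi/\lambda)=\sum_{k\in\mathbb Z}(\pm1)^k\widehat A_y(k\lambda),$$
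where $\widehat A_y$ is the Fourier transform. The term $k=0$ is $m(y)$.

For $0<\tau<\tau_0$, a contour shift and the Cauchy–Schwarz inequality give
$$\frac{|\widehat A_y(k\lambda)|^2}{m(y)}\le e^{-2|k|\lambda\tau}\int\frac{|A_y(\mu+i\tau)|^2}{A_y(\mu)}\,d\mu.$$
The integral of the right side over $y$ is $e^{-2|k|\lambda\tau+\tau^2}J(\tau)^n$. Consequently,
$$\|m_\pm/m-1\|_{L^2(m)}\le\theta\equiv\frac{2e^{\tau^2/2}J(\tau)^{n/2}}{e^{\lambda\tau}-1}.$$

Take $\tau=\lambda/(nI)$, which tends to zero. By (A.7), $\theta^2=T^{-1-\epsilon+o(1)}$. The total mass of $m_\pm$ is within $\theta$ of one, so each normalized density has $\chi^2$ divergence at most $\theta^2/(1-\theta)^2=o(1/T)$ from $m$. Both $T$-fold products are therefore within $o(1)$ of $m^{\otimes T}$ in total variation.

The two laws of the full data thus have total variation distance $o(1)$, while their targets are separated as in (A.8). The two-point testing bound gives both inequalities in (b). Parts (a) and (b) together give the minimax formula. ∎

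### A.4. Proof of Theorem 2: upper bound

A researcher in Design A can simulate $T$ post-treatment samples and obtain an instance of Design B with the same target. Hence $\mathcal R_A\le\mathcal R_B$. We may assume $n\ge4$, since otherwise $T$ is bounded and the upper bound is trivial.

Fix one market and $y\in[0,1]$, and put $v=F_{Y_1|D=0}(y)$. We construct an estimator of $\Gamma(v)$. In this proof, ranks refer to the controls' distribution. Pre-treatment ranks are then uniform for controls and have density $\gamma$ for the treated. By (1), $\gamma$ is bounded and, if $\alpha>0$, is $\alpha$-Hölder, with uniform constants.

**Step 1: Approximation.** For an integer $k\ge1$, put $\Omega=2\pi k$ and
$$S(x)=\sum_{l=1}^{2k-1}\min\{1,2-l/k\}\frac{\sin(\pi lx)}{\pi l},\qquad H(w,v)=S(v+w)+S(v-w).$$
The function $S'+1/2$ is the de la Vallée Poussin kernel of period 2. Its $L^1$ norm over a period is at most 3, and convolution with it reproduces trigonometric polynomials of degree at most $k$.

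Bernstein's inequality states that $\|P'\|_r\le\Omega\|P\|_r$ for $r=1,\infty$ when the trigonometric polynomial $P$ has frequencies at most $\Omega$. It gives
$$\|S^{(j)}\|_1\le4\Omega^{j-1}\quad(j\ge1),\qquad \|S^{(j)}\|_\infty\le2\Omega^j\quad(j\ge0).\tag{A.9}$$

Let $Z$ be the odd 2-periodic extension of $\Gamma(w)-w$. Its derivative is the even extension of $\gamma-1$. Jackson's theorem provides a trigonometric polynomial of degree $k$ within $O(k^{-1-\alpha})$ of $Z$ in the supremum norm. See DeVore and Lorentz (1993) for both classical results. Since $\int_0^1H(w,v)\gamma(w)\,dw=((S'+1/2)*Z)(v)$, we obtain
$$\Big|v+\int_0^1H(w,v)\gamma(w)\,dw-\Gamma(v)\Big|\lesssim k^{-1-\alpha}.\tag{A.10}$$

**Step 2: The statistic.** Form $\lfloor n/4\rfloor$ disjoint ordered pairs from the pre-treatment sample. From the remaining observations take a Poisson$(n/4)$ number. The ranks of the controls among them form a Poisson process with intensity $\nu=qn/4$. Let $R(w)$ and $R^*(w)$ count its points below and above $w$.

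Independently, take a Poisson$(n/4)$ number of post-treatment observations. Let $N$ count the controls among them with outcome at most $y$, so that $N\sim\operatorname{Poisson}(\nu v)$. Define
$$\widetilde H(r,r')=[(1+\partial_w/\nu)^r(1+\partial_v/\nu)^{r'}H](0,0).$$
Define $\widetilde H^*$ in the same way from the function $H(1-w,v)=H(w,v+1)$.

A pair receives a score of zero unless its first member is treated and its second is a control. In that case, let $w$ be the first member's rank. The score is $\widetilde H(R(w),N)/(pq)$ if the first member has the lower outcome, and $\widetilde H^*(R^*(w),N)/(pq)$ otherwise. All these counts are observable.

Write the average score as $W+W^*$, according to the two cases, and let $X=N/\nu+W+W^*$.

Let $H_{ab}(w)=\partial_w^a\partial_v^bH(w,v)$. Because $H$ is a finite sum of exponentials, (A.1) gives $\mathbb E\widetilde H(R(w),N)=H(w,v)$ and
$$\mathbb E[\widetilde H(R(w),N)\widetilde H(R(w'),N)]=\sum_{a,b\ge0}\frac{(w\wedge w')^av^b}{a!\,b!\,\nu^{a+b}}H_{ab}(w)H_{ab}(w').\tag{A.11}$$
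Thus $\mathbb EW=\int_0^1H(w,v)\psi(w)\,dw$, where $\psi(w)=(1-w)\gamma(w)$. Likewise, $\mathbb EW^*=\int_0^1H(w,v)\,w\gamma(w)\,dw$. The bias of $X$ is therefore bounded by (A.10).

**Step 3: Variance.** We claim that
$$\operatorname{Var}X\lesssim n^{-1}\big(1+\Omega^{-\alpha}e^{2\Omega^2/\nu}\big).\tag{A.12}$$
The term $N/\nu$ has variance at most $1/\nu$. After reflecting the ranks, $W^*$ has the same form as $W$, with kernel $H(w,v+1)$ and weight $(1-w)\gamma(1-w)$. The bounds below are unaffected by these changes, so it suffices to treat $W$.

Condition on the Poisson process and on $N$. By (A.9), $\int_0^1H_{ab}^2\lesssim\Omega^{2j-1}$ when $j=a+b\ge1$. Also, $\sum_{a+b=j}1/(a!b!)=2^j/j!$. By (A.11), the expected conditional variance is at most a constant times $n^{-1}(1+\Omega^{-1}e^{2\Omega^2/\nu})$.

The variance of the conditional mean equals
$$\sum_{a+b\ge1}\frac{v^bI_{ab}}{a!\,b!\,\nu^{a+b}},\qquad I_{ab}=\iint(w\wedge w')^aH_{ab}(w)H_{ab}(w')\psi(w)\psi(w')\,dw\,dw'.$$
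By (A.9), $I_{ab}\lesssim\Omega^{2j-2}$. This proves (A.12) when $\alpha=0$. For every $\alpha$, it bounds the terms with $j=1$ by $O(1/n)$.

Now let $\alpha>0$ and $j\ge2$. Let $\psi_k$ interpolate $\psi$ linearly on the grid $\{0,1/k,\dots,1\}$. Then
$$|\psi-\psi_k|\lesssim\Omega^{-\alpha},\qquad |\psi_k'|\lesssim\Omega^{1-\alpha},\qquad \psi_k(1)=0.$$
A primitive of $H_{ab}$ is
$$P(w)=S^{(j-1)}(v+w)-(-1)^aS^{(j-1)}(v-w).$$
It satisfies $\int_0^1|P|\lesssim\Omega^{j-2}$ and $\int_0^1P^2\lesssim\Omega^{2j-3}$. Replacing $\psi$ by $\psi_k$ and integrating by parts gives
$$\Big|\int_s^1H_{ab}\psi\Big|\lesssim|P(s)|+\Omega^{j-1-\alpha}.$$

If $a=0$, then $P(0)=0$ and $I_{ab}=(\int_0^1H_{ab}\psi)^2$. If $a\ge1$, then
$$I_{ab}=\int_0^1as^{a-1}\Big(\int_s^1H_{ab}\psi\Big)^2ds.$$
In both cases $I_{ab}\lesssim j\,\Omega^{2j-2-\alpha}$. Summing over $a$ and $b$ proves (A.12).

**Step 4: Averaging.** Take $k=\lceil c_0\sqrt{n\log T}\rceil$. Then $e^{2\Omega^2/\nu}\lesssim T^\kappa$, where $\kappa>0$ can be made arbitrarily small by the choice of the constant $c_0$. Require $\kappa\le1/4$, and also $\kappa\le\alpha/8$ if $\alpha>0$.

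Set $X=0$ if either Poisson number exceeds $n/2$. This event has probability exponentially small in $n$. Since $T\le e^n$, (A.2) shows that for small enough $\kappa$ the added bias is $O(n^{-2})$, and that (A.12) is preserved.

The average of $X$ over the markets therefore has bias $O((n\log T)^{-(1+\alpha)/2})$. Its standard deviation is at most a constant times
$$(nT)^{-1/2}\big(1+n^{-\alpha/4}T^{\kappa/2}\big).$$
There are three cases.

- If $\alpha=0$, this is $O(n^{-1/2}T^{-3/8})=O((n\log T)^{-1/2})$.
- If $\alpha>0$ and $T\le n^4$, it is $O((nT)^{-1/2})$.
- If $\alpha>0$ and $T>n^4$, it is $O(n^{-1}T^{-1/4})=O((n\log T)^{-1})$.

So the combined counterfactual cdf is estimated with expected error $O(\varrho_{n,T})$, uniformly in $y$. The combined factual cdf is estimated with error $O((nT)^{-1/2})$ by the sample mean of $D1\{Y_1\le y\}/p$. Clip both estimates to $[0,1]$ and insert them in (2). Since $\Lambda$ is Lipschitz, the upper bound follows. ∎

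### A.5. Proof of Theorem 2: lower bound

**Step 1: From rank mappings to welfare.** Choose a nondegenerate closed interval $\mathcal I\subset(0,1)$ such that $\omega\ge\omega_0>0$ on a neighborhood of $\mathcal I$. Let $\Gamma_\pm$ be rank mappings close enough to the identity that they map $\mathcal I$ into this neighborhood.

Put $\Delta=\Lambda\circ\Gamma_+-\Lambda\circ\Gamma_-$, and choose $s\in\{-1,1\}$ with $s\int_0^1\Delta\ge0$. Give the controls the post-treatment quantile function $Q$ with
$$Q(0)=0,\qquad Q(1)=1,\qquad Q'\propto2+s\operatorname{sign}\Delta.$$
The corresponding density lies in $[1/3,3]$. Use the same factual distribution for the treated in both populations. By (2), the two welfare effects differ by
$$\Big|\int_0^1\Delta\,Q'\Big|\ge\frac13\int_0^1|\Delta|\ge\frac{\omega_0}3\int_{\mathcal I}|\Gamma_+-\Gamma_-|.\tag{A.13}$$

**Step 2: The parametric term.** Take standard normal controls in every pre-treatment period, and let $\gamma_\pm(v)=1\pm\epsilon(1-2v)$ with $\epsilon=c(nT)^{-1/2}$. For small $c$, (1) shows that Assumptions 1 and 3 hold. The Kullback–Leibler divergence between the two laws of the data is $O(c^2)$, while $\Gamma_+(v)-\Gamma_-(v)=2\epsilon v(1-v)$. Pinsker's inequality and (A.13) give $\mathcal R_A\gtrsim(nT)^{-1/2}$.

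**Step 3: Oscillating rank mappings.** Let $\lambda=\max\{\lambda_0,\sqrt{8n\log(100T)}\}$ and $\epsilon=c\lambda^{-\alpha}$, for a large constant $\lambda_0$ and a small constant $c$. Let $\phi_*(x)=\sqrt3e^{-x^2}\phi(x)$ be the $N(0,1/3)$ density. Define
$$\gamma_\pm(\Phi(x))=1-\epsilon+\epsilon\sqrt3e^{-x^2}(1\pm\sin\lambda x).$$
These are densities on $[0,1]$, with $|\gamma_\pm-1|\le3\epsilon$ and $|\gamma_\pm'|\lesssim\epsilon\lambda$. Their $\alpha$-Hölder seminorms are therefore $O(c)$. By (1), Assumptions 1 and 3 hold for small $c$.

Integration by parts gives, uniformly in $x$,
$$(\Gamma_+-\Gamma_-)(\Phi(x))=-\frac{2\epsilon}\lambda\phi_*(x)\cos(\lambda x)+O(\epsilon\lambda^{-2}).$$
For large $\lambda_0$, (A.13) separates the two welfare effects by at least a constant times $\lambda^{-1-\alpha}$.

**Step 4: Indistinguishability.** Let the controls be $N(\mu_t,1)$, and draw the $\mu_t$ from the even and odd priors of Section A.3, with the present $\lambda$. In both cases, the treated density given $\mu_t=\mu$ is
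$$(1-\epsilon)\phi(y-\mu)+\epsilon\phi_*(y-\mu)(1+\sin\lambda y).$$
Multiply one period's likelihood by $e^{-\mu^2/2}$ and expand the product. As a function of $\mu$, the result is a finite nonnegative combination of terms $e^{-A(\mu-b)^2/2}$ with $1\le A\le4n$. The combination is the same under both hypotheses.

By Poisson summation, the sum of each term over either lattice lies between $1-\theta$ and $1+\theta$ times $\lambda/\sqrt{2\pi A}$, where
$$\theta=2\sum_{l\ge1}e^{-l^2\lambda^2/(8n)}\le\frac1{49T}.$$
The same bound applies to the normalizing constants of the priors. The ratio of the two densities of the full data is therefore everywhere at least
$$\Big(\frac{1-\theta}{1+\theta}\Big)^{2T}\ge1-4T\theta>0.9.$$
The two-point bound gives $\mathcal R_A\gtrsim\lambda^{-1-\alpha}\gtrsim(n\log T)^{-(1+\alpha)/2}$. Together with Step 2, this completes the proof. ∎
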